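# A pseudopolynomial approximation scheme for lawn mowing with a fixed polygonal cutter

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lawn mowing problem asks for a shortest tour along which a translating cutter covers a given polygonal region. For a square cutter, unrestricted motion and Euclidean length, Arkin, Fekete and Mitchell obtained an approximation factor of about 3.25. We lower this factor to $1+\varepsilon$ for every fixed $\varepsilon>0$. The result holds for every fixed polygonal cutter with rational vertices, convex or not, and for every fixed norm. The region may have holes, several components, and edges of any rational slope.

The running time is polynomial in the input length, the number $N$ of unit pixels meeting the region, and the largest denominator $D$ of a coordinate. We exhibit a cutter with two blades for which near-optimal tours need $\Omega(D)$ bends, so the dependence on $D$ cannot be removed in general when the tour is listed explicitly. We do remove it for rectilinear regions with a square cutter and Euclidean length. We also obtain a polynomial-time approximation scheme for the TSP whose neighborhoods are arbitrarily overlapping translates of a fixed rational polygon.

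## 1. Introduction

Suppose that a tool of a given shape must be moved, without rotating, until it has passed over every point of a planar region. How short can its tour be? This is the *lawn mowing problem*. It models inspection, spraying and search, and the footprint of the tool is often a polygon, as with the field of view of a camera.

The corners of a polygonal cutter make the problem sensitive to small errors. A corner moving along a slanted line leaves a straight border, and the borders of several passes may fit together exactly. Moving one pass by any positive distance can then uncover a long sliver of grass. Hence one cannot simply round an optimal tour to a fine grid, or mow a fine sample of the region.

### 1.1. Related work

Arkin, Fekete and Mitchell [3] proved that the problem is NP-hard for a square cutter. Their Theorem 3 gives the following factors:

- $3+\varepsilon$ for a square with axis-parallel motion;
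- $6/\sqrt{2+\sqrt2}+\varepsilon\approx3.25$ for a square with unrestricted motion;
- $2\sqrt3+\varepsilon$ for a disk.

Fekete et al. [8,9] developed practical methods for the disk and improved its factor on polyominoes. For a square cutter and general polygonal regions, we know of no published improvement on [3].

If the grass is a finite set, the problem is a TSP with neighborhoods. Constant factors for translates of a connected region are due to Arkin and Hassin [4] and to Dumitrescu and Mitchell [7]. The result closest to ours is that of Bandyapadhyay et al. [6], who gave approximation schemes for finitely many overlapping unit disks or unit squares. Ghaseminia and Salavatipour [10] gave one for parallel segments of similar length. A polygonal lawn corresponds to a continuum of neighborhoods, which these results do not address.

We borrow several ideas. The reduction to bounded windows in Section 5 combines the shifting method of Hochbaum and Maass [11] with Arora's patching argument [5]. We claim no novelty for it; to our recollection, [6] also begins by reducing to instances of bounded extent. To find a scale at which a tour is nearly straight, we use a theorem of Jones [12]. For disks, Alvarado et al. have estimated the optimal length by sums like those of Jones [1], and have preserved coverage by adding short pieces to a curve [2].

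### 1.2. Main results

Throughout, the cutter is a fixed polygonal region with rational vertices, and it may translate in any direction.

- For every fixed norm and $\varepsilon>0$, we compute a $(1+\varepsilon)$-approximate tour of any rational polygonal region, in time polynomial in the input length, $N$ and $D$ (Theorem 3). The tour mows all of the region, and the cutter is not enlarged.
- For a cutter made of two rhombi, near-optimal tours may need $\Omega(D)$ bends, even when $N$ and the number of vertices are bounded (Theorem 1).
- For a finite lawn, the time is polynomial in the input length alone (Corollary 1). This extends the scheme of [6] from squares to translates of any fixed rational polygon.
- For a rectilinear lawn, a square cutter and Euclidean length, the time is polynomial in the input length and $N$ (Corollary 2).

The algorithm of [3] also takes time polynomial in $N$, but its time does not depend on $D$. Theorem 3 is thus polynomial in the same sense whenever the denominators are polynomially bounded, for example for all polygons with integer vertices. Our exponents grow as $\varepsilon$ decreases.

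The two main steps both fold the plane modulo a lattice that contains the vertices of the cutter. Passes that fit together then lie on top of one another. First, we straighten all such passes onto a common line, which preserves their fit. Second, we optimize all layers of the folded plane simultaneously by dynamic programming.

## 2. Preliminaries

A *polygonal region* is a finite union of nondegenerate closed triangles. The grass $R$ is a polygonal region with $n$ vertices, whose coordinates are fractions with denominators at most $D$. A *pixel* is a unit square with integer corners, and $N$ is the number of pixels meeting $R$.

The cutter $\chi$ is a fixed polygonal region with rational vertices. After scaling by a fixed integer, it has an edge-to-edge triangulation with integer vertices. The *triangles*, *edges* and *vertices* of $\chi$ are those of this triangulation.

A set $\Gamma$ *mows* the points of $\Gamma+\chi$. Equivalently, it mows $p$ if it meets
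$$A(p)=p-\chi .$$
We will often use the fact that all vertices of $A(p)$ lie in $p+\mathbb Z^2$.

A *tour* is a closed rectifiable curve, possibly a single point. By the Arzelà–Ascoli theorem there is a shortest tour $T^*$ that mows $R$. Its length is $\ell^*$.

Lengths are measured in the given norm, and distances are Euclidean. The two agree up to a constant factor. The algorithms replace the norm by one whose unit ball is a rational polygon, at the cost of a factor $1+\varepsilon$, so that all arithmetic is exact. It suffices throughout to obtain a factor $1+O(\varepsilon)$.

**Lemma 1.** *If $A(p)$ meets an axis-parallel rectangle with sides at most 1, then it meets the boundary of that rectangle.*

**Proof.** Each triangle of $A(p)$ is connected and has horizontal extent at least 1, so it cannot lie in the interior of the rectangle. □

An *$M$-line* is a line $ax+by=c$ with integer coefficients and $|a|,|b|\le M$. The family of $M$-lines is invariant under integer translations. An edge of $R$ has extent at most $N$ in each coordinate. Clearing denominators shows that it lies on an $M$-line with $M=ND^4$.

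## 3. A lower bound on the number of bends

**Theorem 1.** *There are a cutter consisting of two disjoint rhombi and a constant $\varepsilon_0>0$ with the following property. For every sufficiently large $D$, there is a union of four rectangles, with denominators at most $D$ and $N=O(1)$, such that every polygonal lawn mowing tour of Euclidean length at most $(1+\varepsilon_0)\ell^*$ has $\Omega(D)$ vertices.*

**Proof.** Let $1/\theta$ be a large fixed integer, and put $\Lambda=\theta^{-4}$, $\varepsilon_0=\theta^2$ and $h=2/D$. In this proof the constants in $O(\cdot)$ are absolute.

The cutter has a narrow blade $\{|x|+|y|\le1\}$ and a wide blade $\{\theta|x|+|y|\le1\}+(0,100\Lambda)$. For each $b\in\{0,10\}$, the lawn contains the rectangles
$$[0,\Lambda]\times[b-1+h,\ b+1-h]$$
and
$$[0,\Lambda]\times[b-1-h/2,\ b+1+h/2]+(0,100\Lambda).$$
Call the two sets $|y-b|\le h$ the *bands*.

Zigzag between the borders of each band with slopes $\pm4\theta$. The narrow blade mows the lower rectangles. Every abscissa is within $h/(2\theta)$ of a peak and of a trough, so the wide blade mows the upper rectangles. Hence $\ell^*\le2\Lambda+16\theta^2\Lambda+30$.

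Now let $T$ be a polygonal mowing tour of length at most $(1+\varepsilon_0)\ell^*\le2\Lambda+20\theta^2\Lambda$. It is much shorter than the distance between the blades. Therefore only the narrow blade touches the lower rectangles, and only the wide blade touches the upper ones.

Split $T$ into two halves at a leftmost and a rightmost point. Both halves span the abscissas $[1,\Lambda-1]$. On this interval, let $\nu(I)$ be the length of $T$ over $I$, minus $2|I|$. This is a nonnegative measure of mass $O(\theta^2\Lambda)$.

Call $x\in[3/\theta,\Lambda-3/\theta]$ *calm* if $\nu([x-t,x+t])\le t/100$ for all $0<t\le2/\theta$. We use the Hardy–Littlewood inequality: for a finite measure $\mu$, the set of $x$ with $\mu([x-t,x+t])>\kappa t$ for some $t>0$ has measure $O(\mu(\mathbb R)/\kappa)$. It shows that the points of $[0,\Lambda]$ that are not calm have measure $O(\theta^2\Lambda)$.

Let $x$ be calm and $0<t\le1/\theta$. The length of $T$ over $[x-2t,x+2t]$ is at most $8.02t$, and each half contains a subpath crossing this slab. Such a subpath has vertical extent at most $\sqrt{4.02^2-16}\,t<t$. It also contains every point of its half with abscissa within $t$ of $x$, since another such point would cost additional length $t$.

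Thus the halves meet the vertical line through $x$ in single points, at heights $y_1$ and $y_2$. On this line the narrow blade mows only the intervals $[y_i-1,y_i+1]$. Both points must therefore lie in the bands. It follows that $T$ has length $O(\theta^2\Lambda)$ outside the bands. Let $\mu(I)$ be the part of this length that lies over $I$.

Suppose that $T$ has at most $\theta\Lambda/(32h)$ vertices. Choose a calm $x$ such that

- $\mu([x-t,x+t])\le\theta t/10$ for all $t>0$, and
- no vertex has abscissa within $8h/\theta$ of $x$.

These conditions exclude measure $O(\theta\Lambda)+\Lambda/2$, so such an $x$ exists.

For $4h/\theta\le t\le1/\theta$, each of the two crossing subpaths now has vertical extent at most $2h+\theta t/5$. Hence its points at horizontal distance $t$ from $x$ have height within $\theta t$ of $y_i$. For $t=4h/\theta$ the subpath is a straight segment, so the same conclusion holds for smaller $t$.

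On the line through $x$, the wide blade therefore mows only two intervals of length 2. It must mow two disjoint intervals of length $2+h$, a contradiction. □

## 4. Mowing within a window

We first solve a bounded version of the problem. Fix integers $K$ and $r$. An instance of the *window problem* consists of

- a polygonal region $G\subseteq U=[0,K]^2$ whose edges lie on $M$-lines,
- at most $r$ pairs of rational *terminals* in $U$, and
- a tolerance $0<\tau<1$.

A *solution* has one path for each pair of terminals, and these paths together mow $G$. Suppose that some solution inside $U$ has total length $L$, and let $\Gamma$ be the union of its paths. We will find a solution of length at most $(1+\varepsilon)L+\tau$ inside $U^+=[-1,K+1]^2$.

### 4.1. Straightening the paths

In this subsection the constants in $O(\cdot)$ depend only on the norm. Let $\alpha$ and $\sigma$ be negative powers of two, and put
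$$s=\alpha\sigma,\qquad \delta=\alpha^2\sigma .$$
A *cell* is a closed square $q$ of the grid of spacing $\sigma$. We write $3q$ for the concentric square with three times the side.

Let $X$ be the union of $\Gamma+\mathbb Z^2$ and all $M$-lines. A cell $q$ is *active* if $3q$ meets $\Gamma+\mathbb Z^2$, and *crowded* if $3q$ meets at least two $M$-lines. An active cell is *flat* if it is not crowded and $X\cap3q$ lies in a strip of width $\delta$. The other active cells are *rough*. These notions are invariant under integer translations.

We use the following theorem of Jones [12]. For a compact connected set $Y$ in the plane, let $\omega_Y(q)$ be the width of a narrowest strip containing $Y\cap3q$. Then
$$\sum_q \frac{\omega_Y(q)^2}{\operatorname{side}(q)}=O(\mathcal H^1(Y)),\tag{1}$$
where the sum is over all dyadic squares and $\mathcal H^1$ is one-dimensional Hausdorff measure.

**Lemma 2.** *Let $k\ge1$, and let $\sigma_0$ be a power of two below a sufficiently small constant times $M^{-2}$. For some $\sigma\in\{\sigma_0/2,\dots,\sigma_0/2^k\}$, the number of rough cells in $[0,1]^2$ is at most*
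$$C\left(\frac{L+M^{13}\sigma_0}{k\alpha^4\sigma}+M^{10}\right),$$
*where $C$ depends only on $r$.*

**Proof.** Only $O(M^3)$ of the $M$-lines meet $[-1,2]^2$. Two parallel ones are at distance $\Omega(M^{-2})$, and two nonparallel ones form an angle $\Omega(M^{-2})$. So at any scale $\sigma\le\sigma_0$, a crowded cell lies within $O(M^2\sigma)$ of one of $O(M^6)$ crossings. Hence $[0,1]^2$ contains $O(M^{10})$ crowded cells.

For each active cell $Q\subseteq[0,1]^2$ of side $\sigma_0$, let
$$Y_Q=\partial(3Q)\cup(X\cap3Q).$$
Only a translate of a path that lies wholly in $3Q$ can fail to be connected to $\partial(3Q)$. We make $Y_Q$ connected by adding at most $r$ segments of length $O(\sigma_0)$.

There are $O(L/\sigma_0+r)$ such cells $Q$. The translates of $\Gamma$ contribute $O(L)$ to $\sum_Q\mathcal H^1(Y_Q)$. The $M$-lines contribute $O(M^3\sigma_0)$ for each crowded $Q$, and $O(\sigma_0)$ for each other $Q$. So the sum is at most $C'(L+M^{13}\sigma_0)$, where $C'$ depends only on $r$.

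A rough, uncrowded cell $q\subseteq[0,1]^2$ of side $\sigma<\sigma_0$ lies in some such $Q$, and $3q\subseteq3Q$. It contributes more than $\alpha^4\sigma$ to the sum (1) for $Y_Q$. Summing over $Q$ and averaging over the $k$ scales proves the lemma. □

*The graph.* We now define a graph $H_\sigma$ that does not depend on $\Gamma$. The *guide lines* of a cell $q$ are

- the lines through two points of $\delta\mathbb Z^2\cap3q$, and
- the $M$-line meeting $3q$, if there is exactly one.

The *nodes* are the following points of $U^+$: the terminals, the points of $\delta\mathbb Z^2$, and, for each cell $q$, the points of $3q$ where a guide line of $q$ crosses a line of the $\delta$-grid.

Join any two nodes at distance at most $2\sigma$ by a straight edge. Subdivide the edges where they cross lines of the $\sigma$-grid, and join consecutive vertices along each such line. Then every edge lies in a cell, and the boundary of every grid rectangle in $U^+$ is a cycle. The number of vertices and edges in a cell is bounded in terms of $\alpha$ and $r$ alone.

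**Lemma 3.** *There are constants $\alpha,k,c$, depending only on $\varepsilon,K,r$ and the norm, with the following property. If $\sigma_0\le c\tau/M^{13}$ is a power of two, then for some $\sigma\in\{\sigma_0/2,\dots,\sigma_0/2^k\}$ the graph $H_\sigma$ contains a solution of length at most $(1+\varepsilon)L+\tau$.*

**Proof.** Take $\alpha$ small and $\sigma$ as in Lemma 2.

*Choosing lines.* Cut the paths into $O(L/s+r)$ *arcs* of Euclidean length at most $s$. Shift the grid of cells by $u=(is,is)$, where $i$ is an integer with $0\le i<1/(2\alpha)$, and write $q'=q+u$.

A *border arc* is an arc that comes within distance $s$ of a shifted grid line. Each arc is a border arc for $O(1)$ values of $i$. Fix $i$ so that only an $O(\alpha)$ fraction of the arcs are border arcs.

For each flat $q$ such that $q'$ meets $\Gamma+\mathbb Z^2$, we choose a guide line $\lambda_q$ with two properties:

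(a) the set $(\Gamma+\mathbb Z^2)\cap q'$ lies within $O(\delta)$ of $\lambda_q$;

(b) no $M$-line other than $\lambda_q$ meets $q'$.

If an $M$-line meets $q'$, choose it. Since $q'$ is at distance at least $\sigma/2$ from $\partial(3q)$, this line runs for length at least $\sigma$ inside the strip containing $X\cap3q$. This gives (a). If no $M$-line meets $q'$, take two points of the middle line of the strip that lie in $3q$ and are at least $\sigma/2$ apart. Round them to $\delta\mathbb Z^2$, and take the line through the rounded points.

We make these choices periodically:
$$\lambda_{q+z}=\lambda_q+z\qquad(z\in\mathbb Z^2).\tag{2}$$

*Replacing the arcs.* Round the cutting points to $\delta\mathbb Z^2$, leaving the terminals in place. Each arc is replaced by a walk in $H_\sigma$ between its rounded ends.

An arc is *straight* if it is not a border arc and lies in $q'$ for a flat $q$. Project a straight arc orthogonally onto $\lambda_q$, and round both ends of the projection to nodes on $\lambda_q$. The resulting segment $J$ is the *core* of the arc. The arc and its core have Hausdorff distance at most $\rho$, where $\rho$ is a fixed multiple of $\delta$. For small $\alpha$ we have $10\rho\le s$, so the core lies in $q'$ at distance at least $9\rho$ from $\partial q'$.

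The replacement goes to one end of $J$, follows $J$, and continues to the rounded end of the arc. It visits the ends of $J$ in the order in which the arc visits two corresponding extreme points. At each end of $J$, it makes a detour around a square of side $O(\delta)$ that has its corners in $\delta\mathbb Z^2$ and contains the disk of radius $3\rho$ about that end. The replacement is at most $O(\delta)$ longer than the arc.

Every other arc is *boxed*. Its replacement has length $O(s)$ and goes around a square that has its corners in $\delta\mathbb Z^2$ and contains the $s$-neighborhood of the arc.

Finally, while a walk uses some edge three or more times, delete two copies of that edge. Connectivity and degree parities are unchanged, so what remains is a walk with the same terminals and the same trace.

*Length.* The straight arcs and the border arcs together contribute at most $(1+O(\alpha))L+O(r\sigma)$.

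Every remaining arc lies in $q'$ for a rough $q$, and its replacement stays within $O(\sigma)$ of $q$. The edges that close to $q$ have total length at most a constant times $\sigma$, and each is used at most $2r$ times. Each cell has $O(K^2)$ integer translates in $U^+$. By Lemma 2, these edges contribute at most
$$C_1\left(\frac{L+M^{13}\sigma_0}{k}+M^{10}\sigma\right),$$
where $C_1$ depends only on $\alpha,K,r$ and the norm. Choosing $\alpha$, then $k$, then $c$ gives the stated length.

*Coverage.* The mowed set is closed, and $G$ is the closure of its interior. So it suffices to consider a point $p\in G$ that lies on no guide line and no $M$-line. Suppose that the new walks miss $A(p)$. By Lemma 1,

(∗) $A(p)$ is at distance more than $3\rho$ from each end of each core, and more than $s$ from each boxed arc.

We construct a point $p'\in G$ with $|p-p'|\le2\rho$. Let $Z$ be the union of the segment $pp'$ and the closed disk of radius $\rho$ about $p'$. The construction will ensure that

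(∗∗) for no $y\in Z$ does a vertex of $A(y)$ lie on a core.

If no vertex of $A(p)$ is within distance $\rho$ of a core, take $p'=p$.

Otherwise, by (2), the point $p$ lies in $q'$ for some flat $q$, within $\rho$ of $\lambda_q$ and at distance at least $8\rho$ from $\partial q'$. Move $p$ perpendicularly away from $\lambda_q$ to a point $p'$ at distance $2\rho$ from this line. Then $Z$ lies in the interior of $q'$ and misses $\lambda_q$. By (b) it misses $\partial G$, so $p'\in G$. For $y\in Z$, each vertex of $A(y)$ lies in the interior of some $q'+z$ but not on $\lambda_q+z$. By (2), every core in $q'+z$ lies on that line. This proves (∗∗).

Since $p'\in G$, some point $g\in\Gamma$ lies in $A(p')$. This point is within $2\rho$ of $A(p)$, so by (∗) it lies on a straight arc. The core $J$ of this arc is within $\rho$ of $g$. Hence $Z$ meets $J+\Delta$ for some triangle $\Delta$ of $\chi$.

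On the other hand, $p\notin J+\Delta$. As $Z$ is connected, it contains a boundary point $y$ of the convex polygon $J+\Delta$. Every such boundary point lies either in $a+\Delta$ for an end $a$ of $J$, or in $J+v$ for a vertex $v$ of $\Delta$. The first case contradicts (∗), because $|y-p|\le3\rho$. The second contradicts (∗∗). □

### 4.2. Optimizing all layers together

We now find a shortest solution in $H=H_\sigma$, assuming that one exists. In this subsection the constants may depend on $\chi,\varepsilon,K,r$ and the norm. Fix a shortest solution. Each of its walks uses each edge at most twice.

**Lemma 4.** *A grid rectangle with sides at most 1 and longer side $w\sigma$ contains $O(w)$ vertices of the solution.*

**Proof.** We may assume that the rectangle lies in $U^+$. Consider a walk that enters its interior. Delete the edges of the walk that meet the interior, and add the boundary cycle. Join each of its terminals in the interior to this cycle by a path of length $O(w\sigma)$. The result is connected, and all vertices of the wrong parity lie on the cycle. We repair the parities by doubling some edges of the cycle.

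This adds length $O(w\sigma)$ and, by Lemma 1, loses no coverage. By optimality, the walk had length $O(w\sigma)$ in the interior. The solution therefore meets $O(w)$ cells of the rectangle, and each cell contains $O(1)$ vertices. □

A *block* is a grid rectangle $S$ with sides at most 1, taken modulo $\mathbb Z^2$. Its *copies* are the rectangles $S+z$ with $z\in\mathbb Z^2$. Only $O(1)$ copies meet $U^+$, and $\widehat S$ denotes the union of their interiors.

Apply Lemma 4 to the pixels and average. This gives a vertical and a horizontal grid line whose integer translates contain only $O(1)$ vertices of the solution. A unit square bounded by such translates is the *root* block.

If a block has longer side $w\sigma$ with $w\ge2$, there are $w-1$ grid cuts perpendicular to that side. By Lemma 4, one of them contains $O(1)$ vertices of the solution over all copies. Split the block there, and continue down to single cells. Every side of a resulting block is part of one earlier cut or of a side of the root. So for each block in this hierarchy, the boundaries of its copies contain $O(1)$ vertices of the solution.

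Assign each edge of $H$ to one cell containing it. A *piece* of $S$ is a maximal subwalk of the solution whose edges are assigned to cells of a single copy of $S$. Each end of a piece is a terminal or lies on the boundary of that copy. Hence each block in the hierarchy has $O(1)$ pieces.

The next two lemmas show that a block exchanges only a bounded amount of information about coverage with the rest of the solution. The *hull* of a walk is the intersection of the narrowest strips containing it that are parallel to the axes and to the edges of $\chi$. It is determined by $O(1)$ vertices of $H$.

**Lemma 5.** *If $A(p)$ meets the hull of a walk $\pi$, and no vertex of $A(p)$ lies in this hull, then $A(p)$ meets $\pi$.*

**Proof.** Take a triangle of $A(p)$ that meets the hull. If it contains the hull, we are done. Otherwise one of its edges $f$ meets the hull. The line through $f$ lies in the narrowest strip parallel to $f$ that contains $\pi$, so it meets the connected set $\pi$. The hull is convex and contains neither end of $f$. Hence $f$ contains the whole intersection of this line with the hull, and so $f$ meets $\pi$. □

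For each edge $e=vv'$ of $\chi$, fix a nonzero linear function $\varphi_e$ that is constant on $e$. A *patch* of $S$ is the intersection of the interior of one copy with a set of one of two forms:

- $x+\chi$, where $x$ is a vertex of $H$; or
- $\{p: a\le\varphi_e(p-v)\le b\}$, where each of $a,b$ is infinite or is the value of $\varphi_e$ at a vertex of $H$.

There are polynomially many patches in $\widehat S$. Let $\Gamma_{\rm out}$ be the union of the solution edges that belong to no piece of $S$. Let $F(S)$ be the part of $\widehat S$ mowed by $\Gamma_{\rm out}$ or by the terminals.

**Lemma 6.** *For each block $S$ in the hierarchy, $F(S)$ is a union of $O(1)$ patches.*

**Proof.** The set $\Gamma_{\rm out}$ consists of $O(1)$ walks and avoids the interiors of all copies. A walk meets a triangle exactly when it starts in the triangle or meets one of its edges. The starting points and the terminals give $O(1)$ patches of the first form. It remains to treat $(\Gamma_{\rm out}+e)\cap B$, where $e=vv'$ is an edge of $\chi$ and $B$ is the interior of a copy.

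Put $\varphi=\varphi_e$, and let $E$ be the open convex polygon $B-e$. We claim that for $p\in B$,
$$p-e\ \text{ meets }\ \Gamma_{\rm out}\quad\Longleftrightarrow\quad\varphi(p-v)\in\varphi(\Gamma_{\rm out}\cap E).\tag{3}$$
The forward direction is immediate. For the converse, suppose that $g\in\Gamma_{\rm out}$ lies on $p_1-e$, where $p_1\in B$ and $\varphi(p_1)=\varphi(p)$. Slide $p_1$ to $p$ inside $B$. The segment $p_1-e$ moves along its own line, and its ends stay in interiors of copies. So neither end passes $g$, and $g\in p-e$.

The boundary of $E$ consists of parts of the boundaries of $B-v$ and $B-v'$, and of two segments on which $\varphi$ is extreme. Each maximal subpath of $\Gamma_{\rm out}$ in $E$ is mapped by $\varphi$ to an interval. The closure of this interval contains an end of $\varphi(E)$, the value at a terminal, or the value at a solution vertex on the boundary of a copy. There are $O(1)$ such values, so $\varphi(\Gamma_{\rm out}\cap E)$ has $O(1)$ components.

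By (3), this set is relatively closed in $\varphi(E)$. Each end of a component is an end of $\varphi(E)$ or the value at a vertex of $H$. So each component gives a patch of the second form. □

**Lemma 7.** *A shortest solution in $H$ can be computed in time polynomial in the input length and $1/\sigma$.*

**Proof.** A *state* consists of

- a block $S$;
- a list of $O(1)$ piece descriptions, each giving a copy, two end vertices and a hull; and
- a union $F$ of $O(1)$ patches.

The constants are those established above, so there are polynomially many states. A *realization* of a state is a family of walks that match the descriptions and mow every point of $(G\cap\widehat S)\setminus F$ off the grid lines. We process the blocks in order of area and store the shortest realization found for each state.

If $S$ is a single cell, its copies contain $O(1)$ edges. We enumerate the families that use each edge at most $2r$ times, and test coverage directly.

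For a larger block, we try every grid cut into blocks $S_1,S_2$ and every pair of realized states for them, with patch unions $F_1,F_2$. Let $P_i$ be the union of the hulls listed for $S_i$. We require
$$F_1\subseteq F\cup(P_2+\chi),\qquad F_2\subseteq F\cup(P_1+\chi).\tag{4}$$
We also require that the listed pieces can be concatenated, each used once, into pieces matching the list for $S$. This can be decided from the descriptions, since the hull of a concatenation is determined by the hulls of its parts.

Every such combination is a realization. Indeed, for $p\in\widehat S_1$, all vertices of $A(p)$ lie in interiors of copies of $S_1$, and hence outside $P_2$. If $p\in P_2+\chi$, then Lemma 5 shows that the walks for $S_2$ mow $p$. The same holds with the indices exchanged.

Finally, we examine all states whose block is a unit square, whose set $F$ is mowed by the terminals, and whose pieces concatenate into walks joining the terminal pairs. A realization of such a state mows $G$ off the grid lines. By closure it mows all of $G$. We return the shortest one.

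For each block $S$ in the hierarchy, the pieces of the fixed optimal solution and the set $F(S)$ form a state, by Lemma 6. These states satisfy (4). By induction, the stored realization is no longer than the corresponding pieces. The state of the root is among those examined at the end, so the output is optimal. □

Trying the $k$ scales of Lemma 3 gives the following.

**Theorem 2.** *Fix a polygonal cutter with integer vertices, a norm, and $\varepsilon,K,r$. If an instance of the window problem has a solution of length $L$ inside $U$, then a polygonal solution of length at most $(1+\varepsilon)L+\tau$ can be computed in time polynomial in the input length, $M$ and $1/\tau$.*

## 5. Mowing an arbitrary polygonal region

Let $K$ be an integer equal to a sufficiently large constant times $\lceil1/\varepsilon\rceil$. We first assume that $\operatorname{diam}R>4K$. Until we turn to small lawns, the constants in $O(\cdot)$ depend only on $\chi$ and the norm.

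A path of unit length touches $O(1)$ pixels with the cutter. Hence $\ell^*=\Omega(N+\operatorname{diam}R)$. Also, since $\chi$ has interior points, any pixel can be mowed by a closed path of length $O(1)$.

*Scattered lawns.* Suppose that $\operatorname{diam}R\ge N/\varepsilon$, so that $N=O(\varepsilon\ell^*)$. Choose a corner of each pixel meeting $R$. These points have a tour of length $\ell^*+O(N)$. We compute a $(1+\varepsilon)$-approximate tour of them by Arora's polynomial-time scheme, which works in any fixed norm [5], and mow each pixel by a detour. The total length is $(1+O(\varepsilon))\ell^*$.

*Large lawns.* We may now assume that $4K<\operatorname{diam}R<N/\varepsilon$. Then $T^*$ lies in a known box whose side is polynomial in $N$. A *window* is a square $W$ of a grid of spacing $K$ with integer offset. Let $G_W$ be the closure of the interior of $R\cap W$. The sets $G_W$ cover $R$.

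**Lemma 8.** *For some offset, there is a tour of length $(1+O(1/K))\ell^*$ made of $O(\ell^*/K)$ paths, each assigned to a window, such that:*

(i) *the paths assigned to $W$ stay within distance $O(1)$ of $W$ and mow $G_W$;*

(ii) *consecutive paths are assigned to windows with a common side, and meet at an integer point of that side.*

**Proof.** Cut $T^*$ into $O(\ell^*)$ arcs of diameter at most 1, and assign each arc to a window that it meets. Call an arc, or a pixel meeting $R$, *marginal* if it is within a sufficiently large constant distance of a grid line. For a random offset, the expected number of marginal arcs and pixels is $O(\ell^*/K)$. Fix an offset that achieves this bound.

The grass in a nonmarginal pixel of $W$ is mowed by arcs assigned to $W$. For each marginal pixel, insert a detour of length $O(1)$ that mows it, and assign the detour to the window containing the pixel.

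The assignment now changes $O(\ell^*/K)$ times along the tour. Each change is between two windows within distance $O(1)$ of the current point. We make a detour of length $O(1)$ so that the change occurs at a common integer point of these windows. If they share only a corner, we insert there a path of length zero, assigned to a window that shares a side with both. □

Each end of a path belongs to a definite window side, by (ii). We regard the paths as joined by straight *links*, initially of length zero. A link *leaves* a set of windows if exactly one of its ends belongs to a path assigned to that set. The next lemma is Arora's patching argument, in the form that we need.

**Lemma 9.** *Let $t\ge3$. There are a shifted quadtree whose leaves are the windows, and a way to join the same paths into one tour by links of total length $O(\ell^*/t)$, such that at most $4t$ links leave each square of the quadtree.*

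**Proof.** We first describe how to *patch* an interval $I$ of a grid line. Delete the links that have both ends on $I$ and join paths assigned to opposite sides of the line. On each side, connect the freed ends in their order along $I$. Add one or two connections across the line, according to the parity of the number of deleted links. Repair the remaining parities by doubling connections on each side.

Now take an Euler tour, and replace each chain of added connections by one straight link. This gives a single tour. The added length is $O(|I|)$, and at most two new links join opposite sides.

Suppose that the relevant windows fit in a $2^m\times2^m$ array. Shift the quadtree by a uniformly random vector in $K\cdot\{0,\dots,2^m-1\}^2$. Squares of level $j$ have side $2^jK$, and the root consists of four squares of level $m$. The level of a grid line is the largest $j\le m$ for which it bounds squares of level $j$. It is at least $j$ with probability $2^{-j}$.

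On a line of level $i$, process the sides of the level-$j$ squares for $j=0,\dots,i$. Each side has a counter. At level 0 it is the initial number of links on the side, and at higher levels it is the sum of the counters of the two halves. Whenever a counter exceeds $t$, patch the side and reset the counter to 2. The counter always bounds the number of links across the side.

Each patching lowers the sum of the current counters by at least $t-1$. The counters depend only on the initial links and on the shift along the line, whereas the level of the line depends only on the other shift. Thus a line with $b$ initial links has at most $b/(t-1)$ potential patchings. One at level $j$ costs $O(2^jK)$ and is executed with probability $2^{-j}$. The expected cost for the line is $O(Kb/t)$. Over all lines this is $O(\ell^*/t)$.

Finally, consider a square $Q$ of level $j\le m$. A line through its interior has level less than $j$, so no link on that line leaves $Q$. On each side of $Q$, after stage $j$, all but at most $t$ of the ends belonging to $Q$ are linked within $Q$. Later patchings never delete those links. No link leaves the root. □

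Take $t=K$, and delete one link from the tour. The paths assigned to any square then form at most $r=2t+1$ consecutive runs, all with integer endpoints.

The algorithm tries all offsets and shifts. For each square, and each list of at most $r$ pairs of integer points in it, it stores a short family of paths that join these pairs and mow the sets $G_W$ in the square. At a leaf $W$ it applies Theorem 2 in the concentric square of side $3K$, with $\tau$ equal to $\varepsilon$ divided by the number of leaves. The empty list is feasible only if $G_W$ is empty.

At any other square, it tries all lists for the four children and all ways of concatenating their paths by straight links. At the root, it closes a single path by a link. There are polynomially many entries and combinations. By Lemmas 8 and 9, the best resulting tour has length $(1+O(\varepsilon))\ell^*$.

*Small lawns.* It remains to treat the case $\operatorname{diam}R\le4K$. Here $\ell^*$ may be tiny, so we need a lower bound in order to absorb the additive term $\tau$.

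**Lemma 10.** *Let $R$ be a polygonal region or a finite set, with diameter at most $4K$ and denominators at most $D$. In time polynomial in the input length, one can either find a single placement of $\chi$ that covers $R$, or certify that $\ell^*\ge cD^{-O(1)}$, where $c>0$ depends on $\chi$, $K$ and the norm.*

**Proof.** Move $R$ near the origin by an integer translation, and consider the closed set
$$\Phi=\{(x,\eta):\ \eta\ge0,\ R\subseteq x+\chi+[-\eta,\eta]^2\}\subseteq\mathbb R^3 .$$
The condition that $p\in R$ and $p\notin x+\chi+[-\eta,\eta]^2$ is a Boolean combination of $O(n)$ linear inequalities in five variables. Their coefficients are integers of size at most a constant times $D^4$.

Eliminate the two coordinates of $p$ by Fourier–Motzkin elimination. This shows that $\Phi$ is a union of faces of an arrangement of polynomially many planes, with integer coefficients polynomial in $D$. We include the coordinate planes. The least value of $\eta$ on $\Phi$ is then attained at a vertex, so it can be computed. By Cramer's rule, it is zero or at least $cD^{-O(1)}$.

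If it is zero, we have the required placement. Otherwise the bound follows, because a mowing tour of Euclidean length $\eta$ through $x$ gives $(x,\eta)\in\Phi$. □

If $\ell^*>0$, take $\tau$ to be $\varepsilon$ times this lower bound. The tour $T^*$ lies in a known square of side $O(K^2)$. We apply Theorem 2 in that square, trying each point of $\tau\mathbb Z^2$ as both terminals of a single path. One of these points can be added to $T^*$ at cost $O(\tau)$, so the best result has length $(1+O(\varepsilon))\ell^*$.

Together, the three cases prove our main theorem.

**Theorem 3.** *Fix a polygonal cutter with rational vertices, a norm, and $\varepsilon>0$. Let $R$ be a polygonal region that meets $N$ pixels and whose vertex coordinates have denominators at most $D$. For unrestricted translational motion, a polygonal tour that mows $R$ and has length at most $(1+\varepsilon)\ell^*$ can be computed deterministically in time polynomial in the input length, $N$ and $D$.*

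## 6. Finite and rectilinear lawns

In two cases we can round the lawn before applying Theorem 3, which removes the dependence on $D$.

**Corollary 1.** *Fix a polygonal region with rational vertices and a norm. The TSP whose neighborhoods are $n$ arbitrarily overlapping rational translates of this region has a polynomial-time approximation scheme.*

**Proof.** Write the neighborhoods as $A(p_1),\dots,A(p_n)$. Replace each $p_i$ by a square of the grid of spacing $1/D'$ that contains it. By Lemma 1, adding $n$ loops of size $O(1/D')$ to an optimal tour makes it mow these squares. If $\ell^*$ is at least a constant, Theorem 3 with $D'=O(n/\varepsilon)$ and $N=O(n)$ gives the result.

Now suppose that $\ell^*$ is below a small constant. Lemma 10 detects the case $\ell^*=0$. Otherwise it leaves polynomially many candidates for a power of two $\lambda$ such that the Euclidean length of $T^*$ lies in $[\lambda/2,\lambda]$.

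Consider the lines supporting the edges of the neighborhoods. If all the lines within distance $\lambda$ of $T^*$ are parallel, slide $T^*$ along them until a line of another direction comes that close. This does not change which neighborhoods it visits. There are only $O(1)$ directions, so we may assume that $T^*$ lies within $O(\lambda)$ of one of the $O(n^2)$ crossings. Let $B$ be a square of side $O(\lambda)$ centered at this crossing, large enough to contain every tour of length at most $3\ell^*$ that starts within $\lambda$ of $T^*$.

Discard the neighborhoods containing $B$. For every other neighborhood, $B$ meets either a single edge, or edges with a common vertex within $O(\lambda)$ of $B$. Dilate $B$ to a square $B'$ of small constant side. The image of $A(p_i)\cap B$ is $A(p_i')\cap B'$ for a suitable rational point $p_i'$. To obtain $p_i'$, place the midpoint of the edge on its dilated image in $B'$, or place the vertex at its dilated position.

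The dilated tour has length $\Theta(1)$. Round the points $p_i'$ as above, and apply Theorem 2 with $\tau=O(\varepsilon)$ and each point of $\tau\mathbb Z^2\cap B'$ as both terminals. For a terminal next to the dilated tour, the output stays in $B'$. Scaling it back gives a feasible tour of length $(1+O(\varepsilon))\ell^*$.

We run all the cases and return the shortest feasible tour. □

**Corollary 2.** *For an axis-parallel unit square cutter, unrestricted motion and Euclidean length, a rectilinear region with rational coordinates can be mowed within a factor $1+\varepsilon$ of optimal, for fixed $\varepsilon>0$, in time polynomial in the input length and $N$.*

**Proof.** Let $\chi=[0,1]^2$. Place the lower left corner of the bounding box of $R$ at the origin, and let its longer side be $1+a$. If $a\le0$, one placement suffices.

Suppose that $a\ge1/2$, so that $\ell^*\ge1$. The placements along $T^*$ cut unit intervals from the line through an edge of $R$. Among the intervals that start in $[j,j+1]$, the first and the last cover the same set as all of them. Hence $O(nN)$ placements along $T^*$ cover $\partial R$.

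Around each of these placements, add a square loop of half-side $1/D'$. By Lemma 1, the tour now mows the union $R'$ of all squares of the grid of spacing $1/D'$ that meet $R$. The added length is $O(nN/D')$. We apply Theorem 3 to $R'$ with $D'=\lceil nN/\varepsilon\rceil$.

Now suppose that $0<a<1/2$. Nearest-point projection onto $[0,a]^2$ neither lengthens a tour nor loses any coverage of $R$. Let $f$ be the increasing function that satisfies $f(0)=0$, $f(a)=1/2$ and $f(x+1)=f(x)+1$, and is linear on $[0,a]$ and on $[a,1]$.

Applied to both coordinates, $f$ preserves the relation $p\in x+\chi$, and it is a dilation on $[0,a]^2$. We solve the instance $f(R)$ by the previous case, project the tour onto $[0,1/2]^2$, and map it back. □

## 7. Conclusion

We have given a pseudopolynomial approximation scheme for lawn mowing with any fixed rational polygonal cutter. Several questions remain.

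1. Theorem 1 uses a cutter with two blades. Can the dependence on $D$ be removed for the square on all polygonal regions? Can it be removed for all cutters if the tour is described implicitly?
2. The exponent of our running time depends on $\varepsilon$. Is there a scheme whose exponent does not?
3. Our tours may leave the region, and they may have slanted edges even when length is measured in $L_1$. The results therefore do not cover milling or strictly axis-parallel motion. Does straightening extend to these constraints for general polygons?
4. Folding requires a lattice that contains the vertices of the cutter. What can be done when there is none, as for the regular pentagon?
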